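\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb,enumerate,cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the number of Bellman backups needed to solve a large MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many Bellman backups are needed to solve a discounted MDP when the algorithm may use them in any way. Value iteration takes about $H=1/(1-\alpha)$ of them. Up to logarithmic factors, and with no assumption on the spectrum, we show that $H^{o(1)}$ backups evaluate any policy, and that $\sqrt H$ backups are necessary and sufficient to find a near-optimal policy. If a backup reveals only the minimum over the actions, value iteration is optimal up to one iteration.
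\end{abstract}

\section{Introduction}

The article \cite{Liu} treats an MDP with $N$ states by running value iteration on a subspace with orthonormal basis $U$. The note \cite{Maran} claims that this iteration converges for every discount factor $\alpha<1$, at the speed of ordinary value iteration. Its argument rests on the identity $\rho(U^TPU)=\rho(P)$ between spectral radii, which fails for rectangular $U$. If $P=\mathbf 1e_1^T$ and $U$ is the unit vector parallel to $e_1+\mathbf 1/\sqrt N$, then $U^TPU=(1+\sqrt N)/2$, and with unit costs the iteration diverges as soon as $\alpha\ge 2/(1+\sqrt N)$.

The question behind both papers remains: when $N$ is large and $\alpha$ is near $1$, how much of the work of value iteration can be saved? That work consists of \emph{backups}
$$v\ \longmapsto\ Bv:=c+\alpha Pv\in\R^m,$$
where $m$ is the number of state-action pairs, $c$ is the cost vector and $P$ is the transition matrix. A backup is equivalent to one application of the Bellman operator on action-value functions. Value iteration needs about $H\log(H/\varepsilon)$ backups, where $H=1/(1-\alpha)$, and reducing the process to a subspace costs one backup per basis vector. We consider all randomized algorithms that know the states, the actions and $\alpha$, and that see $c$ and $P$ only through backups of vectors of their choice.

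\begin{thm}\label{main}
Let the costs lie in $[0,1]$, let $\alpha\in[1/2,1)$ and $\varepsilon\in(0,1]$, and put $L=\log(16mH/\varepsilon)$. The task is to compute the optimal value function $V^*$ within $\varepsilon$ at every state. The algorithms below fail with probability at most $e^{-L}$, and the lower bounds hold for success probability $1/2$.
\begin{enumerate}[(i)]
\item With one action per state (policy evaluation),
$$L^{O(1)}\exp\big(O(\sqrt{\log H\,\log L})\big)$$
backups suffice. The remaining arithmetic is $N$ times a bound of the same form.
\item For every MDP, $O(\sqrt H\,L^8)$ backups suffice, also to find an $\varepsilon$-optimal policy.
\item For large $H$, more than $\sqrt H/\log^6H$ backups are necessary for either task in (ii). This holds with at most two actions per state, $H^{O(1)}$ states, and an allowed error as large as $H/3$.
\item Suppose that a backup returns only $(Tv)(s)=\min_{a\in A(s)}(Bv)(a)$, where $A(s)$ is the set of actions at $s$. Let $k^*$ be the least integer with $\alpha^{k^*}H\le2\varepsilon$. Value iteration from the constant $H/2$ succeeds after $k^*$ backups, and $k^*-1$ are necessary.
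\end{enumerate}
\end{thm}

Thus, when $m$ and $1/\varepsilon$ are polynomial in $H$, the three Bellman operators (of a policy, on action values, and on state values) have complexity exponents $0$, $1/2$ and $1$.

Goyal and Grand-Cl\'ement \cite{GG} reach $\sqrt H$ for the evaluation of reversible chains, and Akian et al.\ \cite{AGQS} accelerate value iteration under other conditions on the spectrum. For general chains, \cite{GG} and Lee and Ryu \cite{LR} prove that order $H$ backups are needed, already for policy evaluation, if the iterates stay in the span of the vectors seen so far. For linear equations in the Euclidean norm such a restriction is essentially harmless \cite{Nem}. Parts (i) and (ii) show that here it is not, and parts (iii) and (iv) do without it. Faster methods are known when the entries of $P$ can be read or simulated \cite{CKK,SWWY,JKSW}. With backups alone, we know of no earlier bound sublinear in $H$ and polylogarithmic in $N$ for arbitrary $P$.

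Several of our ingredients have precedents. The sampler of Section 2 is a variant, for nonnegative vectors, of the one of Jayaram and Woodruff \cite{JW}. The recursion of Section 3 is in the spirit of repeated squaring \cite{PS}. Section 4 uses the recentering of \cite{SWWY} and a form of the total variance bound \cite{AMK}. Its outer loop follows Jin et al.\ \cite{Reuse}, who reuse the samples of a simulator across problems of shorter horizon. Section 5 combines polynomial fingerprints, familiar from interactive proofs \cite{GKR}, with distributions that are Gaussian except in one hidden direction \cite{DKS,BRST}.

\section{Sampling from backups}

We use the following notation.
\begin{itemize}
\item $P\in\R^{m\times N}$ is stochastic, and $P_a$ is the row of the state-action pair $a$. Since $B0=c$, a backup gives the product $Pv$.
\item $\|\cdot\|$ is the maximum norm, and $V^*\in[0,H]^N$ is the fixed point of $T$.
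\item $\ell:=C_0L$, where $C_0$ is a large absolute constant that is fixed last. Inside the proofs, the other constants do not depend on $C_0$.
\end{itemize}

A few products are enough to draw a successor from every row at once.

\begin{prop}\label{sampler}
There are a random list of $O(\ell^3)$ vectors $w\in\R^N$ and a randomized decoding rule with the following properties. For every probability vector $p\in\R^N$, the rule computes a state from the numbers $p^Tw$, and:
\begin{enumerate}[(a)]
\item the law of this state is within $e^{-\ell}$ of $p$ in total variation;
\item for $\delta>0$, outside an event of probability $e^{-\ell}+O(\ell^2N\delta^{1/4})$, the state is unchanged if each $p^Tw$ is altered by at most $\delta\|w\|$.
\end{enumerate}
\end{prop}

\begin{proof}
We describe one trial. For each state $j$, take an independent Poisson process of rate $1$ on $(0,1]$, and give each point a label of $O(\ell)$ independent fair bits. Let $w(j)$ be the sum of $1/x$ over the points $x$ of $j$. Let $w_i(j)$ be the same sum over the points whose $i$th label bit is $1$. Let $w'_b(j)$ be $w(j)$ times the $b$th binary digit of $j$. The corresponding products with $p$ are called $S$, $S_i$ and $S'_b$.

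Draw $\theta$ uniformly in $[2,3]$, and accept the trial if
$$S>\theta\qquad\text{and}\qquad \max_i\frac{\min(S_i,S-S_i)}{S}<\frac1{5\theta}.$$
An accepted trial returns the state whose $b$th digit is $1$ exactly when $S'_b>S/2$.

Give a point $x$ of $j$ the position $t=x/p_j$, ignoring the states with $p_j=0$. It contributes the mass $1/t$ to $S$. The positions coming from $j$ form a Poisson process of rate $p_j$ on $(0,1/p_j]$. Hence, given all positions and labels, a point with $t\le1$ belongs to $j$ with probability $p_j$.

Let $\mathcal D$ be the event that one point has mass above $3S/5$. Acceptance and $\mathcal D$ depend only on the positions, the labels and $\theta$. When both occur, the heavy point has $t<1$ and the trial returns its state. Conditionally on both, the output therefore has law exactly $p$.

If $\mathcal D$ fails, the squared masses sum to at most $3S^2/5$. Acceptance requires $|2S_i-S|>4S/5$ for every $i$. Given the positions these events are independent, and each has probability at most $15/16$ by Chebyshev's inequality. With long enough labels, acceptance without $\mathcal D$ has probability at most $e^{-C\ell}$, for any constant $C$ that we choose.

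Now let $t_0=1/(C'\ell)$ with $C'$ large. With probability $t_0e^{-t_0}$ exactly one position lies in $(0,t_0]$. The mass at positions above $t_0$ is independent of this event, and its mean is
$$\sum_jp_j\log\frac1{p_jt_0}\le\log\frac N{t_0}<\frac1{30t_0}.$$
With probability at least $1/2$ it is below $1/(15t_0)$, and then the trial is accepted. So a trial is accepted with probability $\Omega(1/\ell)$. We run $O(\ell^2)$ trials and use the first accepted one, returning an arbitrary state if this gives no valid output. This proves (a).

For (b) we may assume that $\delta$ is small. We have $\|w\|^{1/2}\le\sum_xx^{-1/2}$, and this sum has mean $2N$. So in a given trial all alterations are at most $\sqrt\delta$, except with probability $2N\delta^{1/4}$. They can then affect acceptance only if $\theta$ lies in a set of measure $O(\sqrt\delta)$, determined by the exact products. In an accepted trial with $\mathcal D$, the digit tests have margin $S/10\ge1/5$ and are not affected. A union bound over the trials proves (b).
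\end{proof}

\begin{defin}
A \emph{sample matrix} of size $n$ for a stochastic matrix $R$ is obtained by running Proposition \ref{sampler} independently $n$ times, each time with the same vectors for all rows of $R$. Each of its rows is the empirical distribution of the $n$ states drawn for that row.
\end{defin}

A sample matrix costs $O(n\ell^3)$ products with $R$. Each row can be coupled with the empirical distribution of $n$ exact independent draws, except with probability $ne^{-\ell}$. Different rows are dependent. For this reason we only use union bounds over the rows, and we only apply concentration to vectors that are independent of the sample matrix.

\section{Result on policy evaluation}

Here $m=N$. For $h\ge1$ and a square stochastic matrix $R$, define
$$G_h(R):=\frac1h\,R\Big(I-\big(1-\tfrac1h\big)R\Big)^{-1}.$$
This matrix is stochastic: it describes a geometric number of steps with mean $h$. For scalars, $1/G_h(z)-1=h(1/z-1)$, so $G_h\circ G_{h'}=G_{hh'}$. Moreover,
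$$V^*=c+\alpha H\,G_H(P)c.$$
Samples of $R$ let us multiply by $G_\tau(R)$ using only $O(\ell)$ products with $R$. Products with $G_\tau(R)$ then give samples of $G_\tau(R)$, and we can repeat.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Set
$$J=\Big\lceil\sqrt{\log H/\log L}\,\Big\rceil,\qquad \tau=H^{1/J},\qquad \beta=1-\frac1\tau,\qquad R_j=G_{\tau^j}(P).$$
Note that $J\le L$ and $J\log L\le2L$. For $0\le j\le J$ we build a random map $E_j$ such that, for every fixed $v$,
\begin{equation}\label{inv}
\PP\big(\|E_j(v)-R_jv\|>\delta_j\|v\|\big)\le p_j,\qquad \delta_j:=(5\tau)^je^{-8\ell}\le e^{-4\ell}.
\end{equation}
The map $E_0$ is the product with $P$, and $p_0=0$.

\emph{Construction of $E_{j+1}$.} Write $R=R_j$, $q=\lceil12\ell\rceil$ and $n=\lceil8\tau^2\ell\rceil$. Build independent copies $E^{(0)},\dots,E^{(q)}$ of $E_j$. Using $E^{(0)}$ in place of $R$, draw sample matrices $\hat R_1,\dots,\hat R_q$ of size $n$. This takes $M=O(\tau^2\ell^5)$ applications of $E^{(0)}$, and it is done only once.

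To apply $E_{j+1}$ to a vector $v$, scaled so that $\|v\|=1$, start from $x_0=0$ and compute
$$x_i=\operatorname{clip}\Big(x_{i-1}+(I-\beta\hat R_i)^{-1}\big(E^{(i)}(v/\tau+\beta x_{i-1})-x_{i-1}\big)\Big),\qquad 1\le i\le q.$$
Here clip projects each coordinate on $[-1,1]$. The inverse is applied within $\delta_0$ by summing $O(\tau\ell)$ terms of its Neumann series. The output is $x_q$.

\emph{Accuracy.} The inputs of $E^{(0)}$ are independent of $E^{(0)}$. By \eqref{inv} and Proposition \ref{sampler}(b), the $\hat R_i$ equal the sample matrices that exact products would give, except with probability $Mp_j+O(qn\ell^2N^2e^{-\ell})$. We analyse the iteration with these exact matrices. Then $x_{i-1}$ is independent of $\hat R_i$ and of $E^{(i)}$.

The target $x=R_{j+1}v$ satisfies $\|x\|\le1$ and $x=R(v/\tau+\beta x)$. Put $e=x-x_{i-1}$. If $E^{(i)}$ and the inverse were exact, the new error before clipping would be
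$$e-(I-\beta\hat R_i)^{-1}(I-\beta R)e=\beta(I-\beta\hat R_i)^{-1}(R-\hat R_i)e.$$
The inverse has norm $\tau$. By Hoeffding's inequality, $\|(R-\hat R_i)e\|\le\|e\|/(2\tau)$ except with probability $N(n+2)e^{-\ell}$. The input of $E^{(i)}$ has norm at most $1$. So, except with a further probability $p_j$,
$$\|x-x_i\|\le\tfrac12\|x-x_{i-1}\|+\tau\delta_j+\delta_0.$$
It follows that $\|x-x_q\|\le2^{-q}+2\tau\delta_j+2\delta_0\le\delta_{j+1}$. This proves \eqref{inv} with
$$p_{j+1}=C\tau^2\ell^5\,(p_j+N^2e^{-\ell}).$$
Hence $p_J\le JH^2(C\ell^5)^JN^2e^{-\ell}$. Since $(C\ell^5)^J=\exp(O(L\log C_0))$, this is below $e^{-L}$ for large $C_0$. The vector $c+\alpha HE_J(c)$ then has error at most $He^{-4\ell}\le\varepsilon$.

\emph{Cost.} Applying $E_j$ takes $q^j$ backups. If building it takes $b_j$ backups, then $b_0=0$ and $b_{j+1}=(q+1)b_j+Mq^j$. The total is at most
$$O\big(JM(q+1)^J\big)=H^{2/J}\,O(\ell)^{J+6},$$
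which is the stated bound. Apart from its recursive calls, each construction or application uses $N\tau^3\ell^{O(1)}$ arithmetic operations in expectation. This gives the bound on the arithmetic.
\end{proof}

In particular, a chain that can be applied quickly, such as a Kronecker product or a convolution, can be evaluated in almost the time of one backup even when its matrix is dense.

\section{Result on optimal control: the upper bound}

We work with the following objects.
\begin{itemize}
\item A \emph{Bellman map} has the form $(Fv)(s)=\min_{a\in A(s)}(g_a+\beta P_av)$, with known $g\in\R^m$ and $\beta\in[0,1)$. Its fixed point is $v_F$.
\item For a vector $w$ and $k\ge1$, the \emph{anchored map} is $F_{w,k}(v):=w/k+(1-1/k)Fv$. It is a Bellman map with discount at most $1-1/k$. Its fixed point $y$ satisfies $y-v_F=(w-v_F)/k+(1-1/k)(Fy-Fv_F)$, so
\begin{equation}\label{anchor}
\|y-v_F\|\le\frac{\|w-v_F\|}{1+(k-1)(1-\beta)}.
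\end{equation}
\item Given a sample matrix $\hat P$, the \emph{correction} of $w$ for $F$ is the fixed point $\hat v$ of
$$(\hat Fv)(s):=\min_{a\in A(s)}\big(g_a+\beta P_aw+\beta\hat P_a(v-w)\big).$$
It requires a single backup, that of $w$.
\end{itemize}

A correction is more accurate when the Bellman residual of $w$ is small.

\begin{prop}\label{corr}
Let $F$ have discount $\beta\le1-1/k$, and let $1\le h\le k$. Fix $w$ with $\|w-v_F\|\le E$ and $\|Fw-w\|\le E/h$. If $\hat P$ has size $n\ge16\ell h$, then, except with probability $m(n+2)e^{-\ell}$,
$$\|\hat v-v_F\|\le16Ek\sqrt{\frac{\ell}{hn}}.$$
\end{prop}

\begin{proof}
Scale so that $E=1$. Put $u=v_F-w$ and $\lambda=\sqrt{\ell h/n}\le1/4$. For $a\in A(s)$, write
$$f=u-u(s)\mathbf 1,\qquad z_a=g_a+\beta P_aw-w(s)-(1-\beta)u(s).$$
The equation $Fv_F=v_F$ and the bound on the residual give
\begin{equation}\label{bell}
\min_{a\in A(s)}(z_a+\beta P_af)=0,\qquad z_a\ge-\frac1h-(1-\beta).
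\end{equation}
Let $Y$ be the value of $f$ at a state drawn from $P_a$, and let $t=\pm\lambda/2$. Since $|tY|\le1/4$, we have $e^{tY-t^2Y^2}\le1+tY$, and so $\E e^{tY-t^2Y^2}\le e^{tP_af}$. Apply Markov's inequality to the product over $n$ draws. Outside an event of the stated probability, every $a$ satisfies
\begin{equation}\label{conc}
2\,|\hat P_af-P_af|\le\lambda\hat P_a(f^2)+\frac{4\ell}{\lambda n}=\lambda\hat P_a(f^2)+\frac{4\lambda}h.
\end{equation}

Define $\varphi_\pm(y)=y\pm\lambda(1-y)^2$ and $v_\pm=w+\varphi_\pm(u)$, coordinatewise. Then $v_-\le v_F\le v_+$. The slopes $d_\pm=\varphi'_\pm(u(s))$ satisfy
$$0\le1-4\lambda\le d_+\le1\le d_-\le1+4\lambda\le2.$$
Expanding $\varphi_\pm$ around $u(s)$, we find that $(\hat Fv_\pm-v_\pm)(s)$ is the minimum over $a\in A(s)$ of
$$z_a\mp(1-\beta)\lambda(1-u(s))^2+\beta\big(d_\pm\hat P_af\pm\lambda\hat P_a(f^2)\big).$$
The middle term has absolute value at most $4\lambda(1-\beta)$. By \eqref{conc}, the last term is at least $\beta d_+P_af-4\lambda/h$ for the sign $+$, and at most $\beta d_-P_af+4\lambda/h$ for the sign $-$. Finally,
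$$z_a+\beta d_\pm P_af=d_\pm(z_a+\beta P_af)+(1-d_\pm)z_a.$$
We apply \eqref{bell} with every $a$ for the sign $+$, and with a minimizing $a$ for the sign $-$. This yields
$$\hat Fv_+\ge v_+-\eta,\qquad \hat Fv_-\le v_-+\eta,\qquad \eta:=8\lambda\Big(\frac1h+1-\beta\Big).$$
Since $\hat F$ is monotone and $\hat F(v+t\mathbf 1)=\hat Fv+\beta t\mathbf 1$, iteration gives
$$v_+-\frac\eta{1-\beta}\le\hat v\le v_-+\frac\eta{1-\beta}.$$
Therefore $\|\hat v-v_F\|\le\eta/(1-\beta)\le16\lambda k/h$, as claimed.
\end{proof}

Next we obtain small residuals from the corrections themselves.

\begin{defin}
An \emph{$h$-smoother} takes a Bellman map $F$, a vector $w$ and a bound $E\ge\|w-v_F\|$. It returns $w'$ with $\|w'-v_F\|\le2E$ and $\|Fw'-w'\|\le2E/h$.
\end{defin}

\begin{prop}\label{smooth}
For $K\ge4$ there is a $(K/2)$-smoother that makes $O(\log^3K)$ corrections, each with its own independent sample matrix of size $n=\lceil768^2\ell K\rceil$. On a fixed input, it fails with probability at most $m(n+2)e^{-\ell}$ times the number of corrections.
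\end{prop}

\begin{proof}
Returning $w$ is a $1$-smoother. Given an $h$-smoother with $h\le K$, we build a $\tau h$-smoother for $\tau=(K/h)^{1/4}$. Let $k=3\tau h$ and $F'=F_{w,k}$, and let $y$ be the fixed point of $F'$. By \eqref{anchor}, $\|y-v_F\|\le E$, and so $\|y-w\|\le2E$. We take three steps.
\begin{enumerate}
\item Apply the $h$-smoother to $(F',w,2E)$. The result $w_1$ is within $4E$ of $y$, and its residual for $F'$ is at most $4E/h$.
\item Correct $w_1$ for $F'$ with a new sample matrix. By Proposition \ref{corr}, the correction is within $192E\tau\sqrt{\ell h/n}\le E/(4\tau)$ of $y$. Compute it within $E/(4\tau)$, and call the result $w_2$.
\item Apply the $h$-smoother to $(F',w_2,E/(2\tau))$, and return the result $w'$.
\end{enumerate}
Then $\|w'-y\|\le E/\tau$, so $\|w'-v_F\|\le2E$. Also $\|F'w'-w'\|\le E/(\tau h)$, and
$$\|Fw'-F'w'\|=\frac{\|Fw'-w\|}k\le\frac{3E}k=\frac E{\tau h}.$$
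So this is a $\tau h$-smoother.

After $j$ rounds of this construction, $K/h=K^{(3/4)^j}$ and there are $2^j-1$ corrections. It suffices to take $j=\lceil\log_{4/3}\log_2K\rceil$, for which $2^j=O(\log^3K)$. The input of each correction depends only on earlier sample matrices, so Proposition \ref{corr} applies conditionally on them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $k=\lceil\sqrt H\rceil+1$ and $K=8k$. For $w\in[0,H]^N$, let $\Phi(w)\in[0,H]^N$ be the fixed point of $T_{w,k}$. For this map, the distance to the fixed point is at most $k$ times the residual. So the $4k$-smoother of Proposition \ref{smooth} turns an error bound $E$ into $E/2$.

Starting from $w$ with $E=H$ and smoothing $O(\ell)$ times, we obtain a procedure $\hat\Phi$ that uses $O(\ell^4)$ backups and $O(\ell^4)$ sample matrices. For each fixed $w$,
\begin{equation}\label{prox}
\PP\big(\|\hat\Phi(w)-\Phi(w)\|>e^{-\ell}\big)=O(\ell^4mne^{-\ell}).
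\end{equation}
We draw these sample matrices once, with $O(\ell^4\cdot n\ell^3)=O(\sqrt H\ell^8)$ backups, and use them in every call of $\hat\Phi$.

Let $\zeta=\varepsilon/(4H)$. Let $r_i$ round each coordinate down to the grid $\zeta\mathbb Z+\sigma_i$ and then project it on $[0,H]$, where the shifts $\sigma_i$ are independent and uniform in $[0,\zeta]$. From $\hat w_0=w_0=0$, define
$$\hat w_{i+1}=r_i(\hat\Phi(\hat w_i)),\qquad w_{i+1}=r_i(\Phi(w_i)).$$
The algorithm computes the first sequence. For the second, \eqref{anchor} gives
$$\|w_{i+1}-V^*\|\le\frac{\|w_i-V^*\|}{1+H^{-1/2}}+\zeta.$$
Since $\zeta(1+\sqrt H)\le\varepsilon/2$, the error is at most $\varepsilon$ after $O(\sqrt HL)$ steps.

The sequence $(w_i)$ does not depend on the sample matrices, so \eqref{prox} applies to each $w_i$. A coordinate of $\Phi(w_i)$ is within $e^{-\ell}$ of the $i$th grid with probability at most $2e^{-\ell}/\zeta$. If none of these bad events occurs, induction gives $\hat w_i=w_i$ for all $i$. Their total probability is below $e^{-L}$ for large $C_0$. The steps use $O(\sqrt HL\ell^4)$ further backups, which proves the bound for $V^*$.

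For a policy, run the algorithm with accuracy $\varepsilon/(2H)$ and make one more backup. A policy that is greedy for $v$ loses at most $2H\|v-V^*\|\le\varepsilon$.
\end{proof}

This bound concerns backups. If the corrections are computed by value iteration on the sample matrices, the remaining arithmetic is $mH^{3/2}L^{O(1)}$. So the method saves time over value iteration only when a backup costs more than about $m\sqrt H$ operations.

\section{Result on optimal control: the lower bound}

We hide a sequence of names $p_1,\dots,p_n$ in $n$ blocks, each of depth about $n$. Block $i$ tests the name $p_i$ by accumulating a small drift. The drift is visible only in a direction determined by $p_{i-1}$, so each backup can uncover at most one name.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Set
$$n=\Big\lfloor\frac{\sqrt H}{\log^6H}\Big\rfloor+1,\qquad \omega=\log n,\qquad D=\lceil n\omega^2\rceil,\qquad M=\lceil n\omega^{10}\rceil.$$
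We call a quantity \emph{negligible} if it decays faster than every power of $n$. Let $\F$ be a prime field with $n^3\le|\F|\le2n^3$. A \emph{name} is a polynomial over $\F$ of degree at most $4$. There are at least $n^{15}$ names, and two distinct names agree on at most four points.

\emph{Step 1: directions.} Give each name $q$ a vector $f_q\in\{\pm1\}^D$ so that $|f_q^Tf_{q'}|\le D/\sqrt{8n}$ for $q\ne q'$. Random vectors do this, by Hoeffding's inequality. Say that a subspace of $\R^D$ with orthogonal projector $\Pi$ \emph{sees} $q$ if $\|\Pi f_q\|_2^2>D/2$.

A subspace of dimension at most $n$ sees fewer than $8n$ names. Indeed, suppose it sees $Q\ge1$ names, and let $\Sigma$ be the sum of $f_qf_q^T/D$ over them. The Cauchy--Schwarz inequality gives
$$\frac{Q^2}4<(\operatorname{tr}\Pi\Sigma)^2\le n\operatorname{tr}\Sigma^2\le nQ+\frac{Q^2}8.$$

\emph{Step 2: the process.} There are two absorbing states, \emph{accept} and \emph{reject}. The cost is $1$ at reject and $0$ elsewhere. Fix a name $p_0$. Below, $p$ and $q$ are names, $1\le i\le n$, and $t,z$ are integers with $|z|\le t\le M$.
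\begin{itemize}
\item At the initial state the controller picks $p$ and moves to $\langle n,p\rangle$.
\item At $\langle i,p\rangle$ the controller picks $q$ and moves to $X(i,p,0,0,q)$.
\item At $X(i,p,t,z,q)$ with $t<M$, a uniform $r\in\F$ is drawn. The process moves to the \emph{test state} $b=(i,p,t,z,r,y)$ with $y=q(r)$.
\item Each test state $b$ has a hidden vector $\xi_b\in\R^D$ and two actions $a=\pm1$. For $1\le k\le D$ and $\sigma=\pm1$, action $a$ leads to $Y(b,k,\sigma)$ with probability
$$\frac{1+a\sigma\xi_b(k)/\omega}{2D}.$$
\item At $Y(b,k,\sigma)$ the controller picks a name $q'$ with $q'(r)=y$ and moves to $X(i,p,t+1,z+\sigma f_{q'}(k),q')$.
\item $X(i,p,M,z,q)$ leads to $\langle i-1,q\rangle$ if $z\ge\Theta$, and to reject otherwise. The threshold $\Theta$ is fixed in Step 3.
\item $\langle0,p\rangle$ leads to accept if $p=p_0$, and to reject otherwise.
\end{itemize}
Each choice of a name is made along a deterministic binary tree of depth $O(\log n)$. So there are at most two actions per state and $n^{O(1)}$ states. Absorption occurs within $O(nM\log n)=o(H)$ steps. For large $n$, each pair $(i,p)$ has at most $n^9$ test states.

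\emph{Step 3: the hidden data.} Let $g$ be a standard normal variable, with density $\phi$, and put
$$\psi(x)=\frac{1-\cos\omega x}{1-e^{-\omega^2/2}},\qquad \nu=\E|g|,\qquad \kappa=\E\big[|g|\psi(g)\big]-\nu.$$
Then $\E\psi(g)=1$ and $0\le\psi\le3$. Two integrations by parts and the Riemann--Lebesgue lemma give
$$\kappa\ge-2\int_0^\infty x\phi(x)\cos\omega x\,dx=\frac{2\phi(0)+o(1)}{\omega^2}\ge\frac1{2\omega^2}.$$
We set $\Theta=M(\nu+\kappa/2)/(\omega\sqrt D)$.

Under the law $\PP_0$, the names $p_1,\dots,p_n$ are uniform, the $\xi_b$ are standard Gaussian vectors, and all of these are independent. For a test state $b=(i,p,\dots)$, write
$$x_b=\xi_b^Tf_{p_{i-1}}/\sqrt D,$$
and call $b$ \emph{planted} if $p=p_i$. Let $\PP_j$ have density $\prod\psi(x_b)$ with respect to $\PP_0$, where the product is over the planted states of blocks $1,\dots,j$. Under every $\PP_j$ the names are independent and uniform, and the $\xi_b$ are independent given the names. The hard instance is drawn from $\PP_n$.

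Since $\psi\le3$, the coordinates of $\xi_b$ and the variables $x_b$ have Gaussian tails. A union bound shows that the following hold outside an event of negligible probability.
\begin{itemize}
\item All $|\xi_b(k)|\le\omega$, so the process is a valid MDP.
\item For all $(i,p,t,z)$, the average of $|x_b|$ over the $|\F|$ states $b=(i,p,t,z,r,p_{i-1}(r))$ is within $\kappa/4$ of its mean. This mean is $\nu+\kappa$ if $p=p_i$, and $\nu$ otherwise.
\end{itemize}

\emph{Step 4: a solution reveals $p_n$.} Fix an instance with these two properties. At a test state $b$ of block $i$, action $a$ gives $\sigma f_{p_{i-1}}(k)$ the mean $ax_b/(\omega\sqrt D)$.

From $\langle i,p_i\rangle$, let the controller always pick the name $p_{i-1}$ and the action $a=\operatorname{sign}x_b$. Given the current $X$-state, each increment of $z$ then has mean at least $(\nu+3\kappa/4)/(\omega\sqrt D)$. By the Azuma--Hoeffding inequality, the process reaches $\langle i-1,p_{i-1}\rangle$ except with probability
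$$\exp\Big(-\frac{M\kappa^2}{32\omega^2D}\Big)=e^{-\Omega(\omega^2)}.$$

Now start from $\langle i,p\rangle$ with $p\ne p_i$, under any policy. Call it a \emph{collision} if the current name $q$ differs from $p_{i-1}$ and the drawn $r$ satisfies $q(r)=p_{i-1}(r)$. A collision occurs in the block with probability at most $4M/|\F|$. Without one, the controller cannot change from another name to $p_{i-1}$. To reach $\langle i-1,p_{i-1}\rangle$, it must then keep the name $p_{i-1}$ throughout the block and end with $z\ge\Theta$.

Consider the increments that equal $\sigma f_{p_{i-1}}(k)$ when the preceding $X$-state has name $p_{i-1}$, and $0$ otherwise. They sum to $z$ if that name is kept throughout. Their conditional means are at most $(\nu+\kappa/4)/(\omega\sqrt D)$, so their sum reaches $\Theta$ with probability $e^{-\Omega(\omega^2)}$.

We sum over the blocks, using $nM/|\F|=o(1)$. From $\langle n,p_n\rangle$ some policy is rejected with probability $o(1)$. From any other $\langle n,p\rangle$ every policy is rejected with probability $1-o(1)$. As absorption takes $o(H)$ steps,
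$$V^*(\langle n,p_n\rangle)=o(H),\qquad V^*(\langle n,p\rangle)=(1-o(1))H\quad\text{for }p\ne p_n.$$
So a vector within $H/3$ of $V^*$ determines $p_n$. The same is true of an $(H/3)$-optimal policy, since it must choose $p_n$ at the initial state with probability above $1/2$.

\emph{Step 5: $n-1$ backups do not reveal $p_n$.} Fix the random choices of the algorithm. We extend the backup formula to all values of $\xi$, and let the algorithm act in any measurable way on answers that come from no valid MDP.

Apart from known quantities, the backup of $v$ returns one number $\xi_b^Tu_b$ for each test state, where
$$u_b(k)=v(Y(b,k,1))-v(Y(b,k,-1)).$$
Let $W_{b,t}$ be the span of the vectors $u_b$ in the first $t$ backups. Let $\mathcal F_t$ be generated by all the names and the first $t$ answers. Note that $W_{b,t}$ is determined by the first $t-1$ answers.

Under $\PP_0$ and given $\mathcal F_t$, the $\xi_b$ are independent Gaussian vectors, and the covariance of $\xi_b$ is the projector on $W_{b,t}^\perp$. This follows by induction on $t$, because each new number is a linear function of a single $\xi_b$, with coefficients determined by the past. Hence the density of $\PP_j$ with respect to $\PP_0$ on $\mathcal F_t$ is
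\begin{equation}\label{lr}
\prod_{b\text{ planted in blocks }1,\dots,j}\E_0\big[\psi(x_b)\mid\mathcal F_t\big].
\end{equation}

Let $\mathcal G_t\in\mathcal F_{t-1}$ be the following event: for every $i>t$ and every planted $b$ of block $i$, the space $W_{b,t}$ does not see $p_{i-1}$. On $\mathcal G_t$ each such $x_b$ has conditional variance at least $1/2$, so
$$\big|\E_0[\cos\omega x_b\mid\mathcal F_t]\big|\le e^{-\omega^2/4}.$$
There are at most $n^{10}$ such states. By \eqref{lr}, on $\mathcal G_t$ the density of $\PP_n$ is at most $1+\eta$ times that of $\PP_t$, with $\eta$ negligible.

Let $\Delta_t$ be the total variation distance between $\PP_n$ and $\PP_t$ on $\mathcal F_t$. Then $\Delta_0=0$, and
$$\Delta_t\le\PP_n(\mathcal G_t^c)+\eta\le\Delta_{t-1}+\PP_{t-1}(\mathcal G_t^c)+\eta.$$
Under $\PP_{t-1}$, the names $p_t,\dots,p_n$ are uniform and independent of each other and of all the answers. For $i>t$, condition on the answers and on $p_i$. This fixes the planted states of block $i$ and their spaces $W_{b,t}$, while $p_{i-1}$ remains uniform. By Step 1,
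$$\PP_{t-1}(\mathcal G_t^c)\le n\cdot n^9\cdot\frac{8n}{n^{15}}=\frac8{n^4}.$$
Thus $\Delta_{n-1}=o(1)$. Under $\PP_{n-1}$ the answers are independent of $p_n$. So under $\PP_n$, an algorithm with $n-1$ backups finds $p_n$ with probability $o(1)$. Averaging over its random choices and using Step 4, we find a valid instance on which it succeeds with probability $o(1)$.
\end{proof}

\section{Result on the value iteration algorithm}

Part (ii) uses the values of all the actions, which value iteration computes and then discards. Without them, and with many actions, no acceleration is possible.

\begin{proof}[Proof of Theorem \ref{main}(iv)]
After $k$ iterations from $H/2$, the error of value iteration is at most $\alpha^kH/2$. This gives the upper bound. For the lower bound let $d=k^*-1$. We may assume $d\ge1$, and we have $\alpha^dH>2\varepsilon$.

Take $N=4d^2+2d$ states. One of them, $s_0$, is known, absorbing and free of cost. Every action elsewhere costs $1$. Choose distinct states $s_1,\dots,s_d$ at random among the others, and call the remaining ones \emph{decoys}. Every state other than $s_0$ has a deterministic action to each decoy, and $s_i$ has one more action, to $s_{i-1}$. Then $V^*=H$ on the decoys and
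$$V^*(s_d)=(1-\alpha^d)H<H-2\varepsilon.$$

At first only $s_0$ is revealed. When the algorithm submits its $t$th vector $v$, look at the unrevealed state with the least value of $v$, breaking ties by index. If it is one of the $s_i$, we say that the algorithm is \emph{lucky}. Otherwise we reveal that it is a decoy, and we also reveal $s_t$.

In the second case the revealed data determine $Tv$. Indeed, the minimum $v_{\min}$ of $v$ over the decoys is attained at a revealed decoy, and $v(s_i)\ge v_{\min}$ for $i\ge t$. So $Tv=1+\alpha v_{\min}$ outside $\{s_0,\dots,s_t\}$, and on that set $Tv$ involves only revealed states. As long as the algorithm has not been lucky, the rest of the chain therefore stays uniform among the unrevealed states, of which there are at least $4d^2$. Each vector is lucky with probability at most $1/(4d)$.

Suppose that the algorithm makes $d-1$ backups, and treat its output as the $d$th vector. If it has not been lucky before, an accurate output is smaller at $s_d$ than at every decoy, and so it is lucky. The probability of success is therefore at most $1/4$.
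\end{proof}

This last example has $\Theta(d^2)$ actions per state. When only $Tv$ is observed and there are two actions, our results leave the exponent of $H$ between $1/2$ and $1$.

\begin{thebibliography}{99}

\bibitem{Liu} L. Liu, A. Chattopadhyay, U. Mitra. On exploiting spectral properties for solving MDP with large state space. \emph{Allerton Conference}, 2017.

\bibitem{Maran} D. Maran. A note on the article \emph{On Exploiting Spectral Properties for Solving MDP with Large State Space}. arXiv, 2021.

\bibitem{GG} V. Goyal, J. Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research} 71, 2023.

\bibitem{AGQS} M. Akian, S. Gaubert, Z. Qu, O. Saadi. Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.

\bibitem{LR} J. Lee, E. K. Ryu. Accelerating value iteration with anchoring. \emph{NeurIPS}, 2023.

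\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.

\bibitem{CKK} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. \emph{FOCS}, 2018.

\bibitem{SWWY} A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.

\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

\bibitem{JW} R. Jayaram, D. P. Woodruff. Perfect $L_p$ sampling in a data stream. \emph{FOCS}, 2018.

\bibitem{PS} R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. \emph{STOC}, 2014.

\bibitem{AMK} M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.

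\bibitem{Reuse} Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv, 2025.

\bibitem{GKR} S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. \emph{STOC}, 2008.

\bibitem{DKS} I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{BRST} J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. \emph{STOC}, 2021.

\end{thebibliography}

\end{document}
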